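# Doubly adaptive PDMP sampling with unverified rate bounds: exact invariance, rejection-free moves, and linear cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact simulation of a piecewise-deterministic Markov process (PDMP) by thinning needs a proven bound on the event rate. The doubly adaptive sampler of Chevallier, Power and Sutton replaces such bounds by a Metropolis step, but it is guaranteed to accept only when its numerical approximation of the rate has no error.

We construct a doubly adaptive sampler driven by a *guessed interval* for the rate. It (a) is exactly invariant whatever the guess, (b) accepts with probability one whenever the guess contains the rate, and (c) reduces to the earlier sampler when the interval is a point. For the Bouncy Particle Sampler, a single adaptive guess is rejection-free on every differentiable convex potential. With a cap on the step size, it is also rejection-free on funnels and on potentials whose Hessian is bounded below. On smooth log-concave targets the expected cost of an iteration is linear in the length of its path. For condition number $\kappa$ in dimension $d$, the spectral gap is at least $1/(20\kappa d)$, which is sharp in $d$.

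## 1 Introduction

PDMPs provide a family of non-reversible Monte Carlo methods, whose best-known members are the Bouncy Particle Sampler (BPS) and the Zig-Zag Process [1, 2, 3]. The main obstacle to their routine use is the simulation of event times. Three treatments are relevant here: i) thinning [4] against a proven bound on the rate [5, 6], ii) thinning against a bound that is guessed numerically [7, 8, 9], and iii) approximating the rate and applying a Metropolis correction [10]. The first needs knowledge of the target. The second reproduces the exact process when the guess is right, but has no invariance guarantee when it is wrong.

The third treatment is due to Chevallier, Power and Sutton [10], who combine it with a path length inspired by the No-U-Turn Sampler [11]. Their main result, Theorem 3, says that the resulting doubly adaptive sampler preserves the target, and that it accepts with probability one *if the approximate process equals the exact one*. The same correction is used in the later work [12]. The hypothesis of equality is restrictive. It holds for linear interpolation on Gaussian targets. However, no deterministic approximation built from finitely many evaluations meets it on all smooth strongly log-concave targets, because a small bump between the evaluation points changes the rate and leaves the approximation as it was.

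One would like the guarantees of ii) and iii) at once. For ordinary rejection sampling this is classical: a Metropolis step repairs an envelope that fails to dominate, and never rejects when it does dominate [13, 14]. For thinning, the Metropolis ratio contains the integral of the truncated rate, which cannot be computed. Generic Bernoulli factories do not solve the problem, since a non-constant function simulated from coin flips cannot equal one at an interior point [15]. Exact methods for intractable ratios accordingly use rules of Barker's type [16, 17, 18], which reject with positive probability even at ratio one. To our knowledge, no earlier PDMP sampler has both guarantees.

This paper makes three contributions.

1. We give an exact acceptance test for thinning with unverified bounds. It terminates almost surely, and it can fail only after finding a point where a bound is violated.

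2. We use the test to strengthen both parts of the main theorem of [10] (Theorem 1). Invariance becomes reversibility, with no continuity assumption on path reversal. Acceptance is certain as soon as the guessed interval *contains* the rate. When it does not, the rejection probability is bounded in terms of the violation. The theorem also covers a stopping rule that makes $O(n)$ checks for $n$ events, where [10] makes $O(n^2)$ and asks for an improvement.

3. For BPS we give one adaptive guess that never causes a rejection on several large classes of targets, and we bound its cost (Theorem 2). We deduce a spectral gap that does not depend on the step-size parameters (Theorem 3).

Section 2 fixes the setting. Section 3 introduces the proposal process and the test, and Section 4 treats the path length. Section 5 combines them into the sampler and proves the main theorem. Section 6 specialises to BPS, and Section 7 discusses what remains open.

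## 2 Concepts

### 2.1 PDMPs and their time reversal

Let $\mu$ be a probability measure on a standard Borel space $E$. A PDMP follows a measurable flow $(\phi_t)_{t\in\mathbb R}$, has events at rate $\lambda$, and jumps according to a Markov kernel $Q$. Its time reversal follows the flow backwards, with rate $\lambda^r$ and kernel $Q^r$. We take both rates to be locally bounded along orbits, and set
$$\Delta(z,t)=\int_0^t(\lambda-\lambda^r)(\phi_sz)\,ds .$$

**Assumption 1 (Stationarity).**

1. For every $t\ge0$, the map $\phi_t$ sends the measure $e^{-\Delta(z,t)}\mu(dz)$ to $\mu$.
2. We have $\mu(dy)\lambda(y)Q(y,dz)=\mu(dz)\lambda^r(z)Q^r(z,dy)$. Moreover, $Q$ leads from $\{\lambda>0\}$ into $\{\lambda^r>0\}$, and $Q^r$ leads from $\{\lambda^r>0\}$ into $\{\lambda>0\}$.

The second item is the usual definition of the reversed characteristics [19], and the first is the integrated stationarity equation. If the flow preserves volume and $\mu$ has a smooth positive density, then $\Delta(z,t)=\log\mu(z)-\log\mu(\phi_tz)$. So $\Delta$ is computable even though the integral of $\lambda$ is not.

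For a target $\pi\propto e^{-U}$ with $U\in C^1(\mathbb R^d)$, BPS has $\mu=\pi\otimes\mathrm{Unif}(S^{d-1})$ and $\phi_t(x,v)=(x+tv,v)$. Its rates are $\lambda=(v\cdot\nabla U)_+$ and $\lambda^r=(-v\cdot\nabla U)_+$, and both kernels reflect $v$ in the hyperplane orthogonal to $\nabla U(x)$. Assumption 1 holds with $\Delta=U(x+tv)-U(x)$, as it does for Zig-Zag.

We fix a measurable set $\mathcal G\subset E\times E$ of *admissible* jumps and a function $\rho:\mathcal G\to(0,\infty)$ such that
$$\mu(dz)Q^r(z,dy)=\rho(y,z)\,\mu(dy)Q(y,dz)\quad\text{on }\mathcal G. \tag{1}$$
We require that $\mathcal G$ contain $\{\lambda(y)\lambda^r(z)>0\}$ and that $\rho=\lambda(y)/\lambda^r(z)$ there. By Assumption 1, this set is itself a valid choice. For BPS every reflection may be admitted, with $\rho=1$. An *evaluation* is one computation of $\lambda$, $\lambda^r$, $\Delta$ or $\rho$.

### 2.2 Doubly adaptive sampling

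One iteration of the sampler of [10] i) refreshes the velocity, ii) grows an approximate path in both time directions until a stopping criterion is met, iii) proposes a point on that path, and iv) accepts or rejects it. We call the version that uses the exact PDMP, and omits step iv), the *ideal sampler*.

We write $\gamma=(Z_t)_{0\le t\le T}$ for a path with events at times $0\le\tau_1<\dots<\tau_n\le T$, where the state jumps from $y_i$ to $z_i$. The stretches between events are *flights*. A *root* is a non-event time $l\in(0,T)$ from which the path may have been grown. The *outward rate* from $l$ is
$$\lambda_l(t)=\lambda(Z_{t-})\ \text{ for }t>l,\qquad \lambda_l(t)=\lambda^r(Z_{t+})\ \text{ for }t<l .$$

## 3 Thinning with unverified bounds

Section 3.1 defines the process obtained by trusting a guess. Section 3.2 builds the test that will correct it.

### 3.1 Brackets and the clipped process

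A *bracket* is an interval $B_l(t)=[\underline b_l(t),\overline b_l(t)]\subset[0,\infty)$ that is hoped to contain $\lambda_l(t)$. The *clipped rate* $\tilde\lambda_l(t)$ is the point of $B_l(t)$ nearest to $\lambda_l(t)$, and the *excess* is
$$e_l(t)=|\lambda_l(t)-\tilde\lambda_l(t)| .$$

The *clipped process* runs forwards and, independently, backwards from its root. It has events at rate $\tilde\lambda_l$, and jumps by $Q$ forwards and by $Q^r$ backwards. To simulate it, one draws candidates at rate $\overline b_l$ and keeps each with probability $\tilde\lambda_l/\overline b_l$.

**Assumption 2 (Brackets).**

1. $B_l(t)$ is a measurable function of $Z_l$, of $t-l$, and of the path strictly between $l$ and $t$, timed from the root.
2. On a bounded time interval, the bracket is found with finitely many evaluations and consists of finitely many *steps*. On each step its ends are explicit bounded functions, which can be integrated and used as Poisson intensities.
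3. The clipped process does not explode.

Nothing is assumed about the accuracy of the bracket. The approximations of [10] correspond to $\underline b=\overline b$, and a guessed thinning envelope corresponds to $\underline b=0$.

### 3.2 An acceptance test by cancellation

Let $G:[0,1)\to[-\Lambda,\Lambda]$ and $q:[0,1)\to[0,1]$ be measurable, and put $\theta=\int G$ and $\bar q=\int q$. We suppose that
$$\bar q=0\ \Longrightarrow\ \theta=0. \tag{2}$$
Later, $\theta$ will be a term of the log Metropolis ratio, and $q$ will be positive exactly where a bracket fails.

We need a bounded unbiased estimator of $\theta$ that is *identically zero* when $q=0$, although $G$ need not vanish in that case. Algorithm 1 refines a stratified estimate $D$ of $\theta$, and lets contributions of opposite signs cancel.

> **Algorithm 1: Signed draw**
>
> 1. Start with the partition $\{[0,1)\}$. Give its interval a uniform point $Y$, and set $D=G(Y)$.
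> 2. With probability $1-|D|/\Lambda$, return $0$. Otherwise, with probability $q(Y)$, return $\operatorname{sign}D$.
> 3. Repeat:
>    - (a) Halve the leftmost longest interval $I$ of the partition. If $Y$ is its point, draw $Y'$ uniformly in the half that does not contain $Y$.
>    - (b) With probability $q(Y')$, return $\operatorname{sign}D$.
>    - (c) Set $D'=D+|I|\,(G(Y')-G(Y))$. With probability $1-\frac{|D+D'|}{|D|+|D'|}$, return $0$.
>    - (d) Replace $D$ by $(D+D')/2$.

The *cancellation test* makes a $\mathrm{Poisson}(\Lambda)$ number of independent runs of Algorithm 1, and passes if none returns $+1$. We write $A(G,q)$ for its probability of passing.

Several ingredients are known. Reverse-time averaging underlies the Bernoulli factories of [20, 21], the Poisson device is that of [22], and stratified integration goes back to [23]. Symmetric early termination of a factory is used in [17].

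**Proposition 1 (Balance of the test).** *Under (2), Algorithm 1 stops almost surely, and its output $S$ satisfies $\Lambda\,\mathbb ES=\theta$. Moreover,*
$$A(G,q)=e^{-\theta}A(-G,q),\qquad\text{and}\qquad A(G,q)=1\ \text{ if }\bar q=0 .$$

*Proof.* The case $\Lambda=0$ is trivial, as no run is made. Let points $Y_1,Y_2,\dots$ be drawn as in the algorithm, ignoring the returns. Let $\mathbf Y_n=(Y_I)$ be the first $n$ points, indexed by their intervals, with their order of arrival forgotten. These intervals have length at most $2/n$.

By induction, the $Y_I$ are independent and uniform on their intervals. Also, given $\mathbf Y_{n+1}$, each of the two points in the interval just halved is the older one with probability $1/2$. Put
$$D_n=\sum_I|I|\,G(Y_I),\qquad H_n=\prod_I\big(1-q(Y_I)\big).$$
Given $\mathbf Y_{n+1}$, the variable $D_n$ therefore takes two equally likely values $D^{(1)},D^{(2)}$, whose mean is $D_{n+1}$. These are the values $D,D'$ of step 3(c), in some order.

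Let $\mathcal R_n$ be the event that the algorithm is still running after it has treated $n$ points. We claim that
$$\Lambda\,\mathbb P(\mathcal R_n\mid\mathbf Y_n)=|D_n|H_n. \tag{3}$$
For $n=1$ this is step 2. Suppose that it holds for $n$. The new point is independent of $\mathcal R_n$ given $\mathbf Y_n$, so, with $0/0=0$,
$$\Lambda\,\mathbb P(\mathcal R_{n+1}\mid\mathbf Y_{n+1})=\frac{|D^{(1)}|+|D^{(2)}|}{2}\,H_{n+1}\,\frac{|D^{(1)}+D^{(2)}|}{|D^{(1)}|+|D^{(2)}|}=|D_{n+1}|H_{n+1}.$$
This proves (3).

We have $\mathbb ED_n=\theta$ and $\sigma_n^2:=\operatorname{Var}D_n\le2\Lambda^2/n$. Also $\mathbb EH_n\le\exp(-\sum_I|I|^{-1}\int_Iq)\le e^{-n\bar q/2}$. Hence
$$\Lambda\,\mathbb P(\mathcal R_n)=\mathbb E\big[|D_n|H_n\big]\le\sigma_n+|\theta|e^{-n\bar q/2}. \tag{4}$$
By (2) this tends to zero, so the algorithm stops.

Let $m_n=\mathbb E[D_nH_n]$, which tends to zero by (4). A return in step 2 contributes $\mathbb E[D_1q(Y_1)]=\theta-m_1$ to $\Lambda\,\mathbb ES$. By (3), a return at the point $Y_{n+1}$ contributes
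$$\mathbb E[D_nH_nq(Y_{n+1})]=m_n-\mathbb E[D_nH_{n+1}]=m_n-m_{n+1},$$
because $\mathbb E[D_n\mid\mathbf Y_{n+1}]=D_{n+1}$. These contributions sum to $\theta$.

Finally, $A(G,q)=e^{-\Lambda\mathbb P(S=1)}$. Replacing $G$ by $-G$ changes $S$ to $-S$, so $A(-G,q)=e^{-\Lambda\mathbb P(S=-1)}$. The ratio is $e^{-\theta}$. If $\bar q=0$, then $S=0$ almost surely. ∎

**Proposition 2 (Cost and stability).** *Suppose also that $G$ is $K$-Lipschitz, and let $V\le K$ be its total variation. Then:*

1. *the test draws on average at most $\Lambda+4\sqrt{KV}+2|\theta|/\bar q$ points, where $0/0=0$;*
2. *$A(G,q)\ge\exp(-\theta_+-4K\bar q)$.*

*Proof.* Both estimates are derived in Appendix A. ∎

## 4 Choosing the path length by a symmetric rule

### 4.1 Selection rules

Consider a two-sided path rooted at time $0$. Let $N$ be the sum of Lebesgue measure and the counting measure of its event times. A *selection rule* either gives up, or returns a window $[a,b]$ with $a<0<b$ and a time $t\in(a,b)$. We let $\gamma$ be the path on $[a,b]$, including any jumps at the ends, shifted to $[0,T]$. We set $l=-a$ and $l'=t-a$.

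**Definition 1 (Symmetric rule).** The rule is *symmetric* if, given the two-sided path, the sub-probability law of $(a,b,t)$ is
$$\nu_\gamma(l,l')\,N(da)\,N(db)\,dt$$
for a measurable function satisfying $\nu_\gamma(l,l')=\nu_\gamma(l',l)$.

We assume throughout that the rule stops almost surely. This can be enforced by giving up at a time limit $T_{\max}$, which multiplies $\nu_\gamma$ by $1_{T\le T_{\max}}$ for the two rules below.

**The growing rule.** This is the rule of [10]. A criterion declares each finite list of consecutive events valid or invalid, according to its jumps and the times between them. The empty list is valid, and validity passes to consecutive sublists. Draw $\alpha$ uniformly in $(0,1)$, and take the smallest $T$ for which the events in $[-\alpha T,(1-\alpha)T]$ are invalid. Then draw $l'$ with density $2l'/T^2$ if the left end caused the stop, and with density $2(T-l')/T^2$ otherwise.

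**The doubling rule.** This applies the doubling scheme of [11] to flights. A *block* consists of $2^k$ consecutive flights. A single flight is *good*. A larger block is good if both of its halves are good, $k<k_{\max}$, and its end states pass a fixed check. An example is the No-U-Turn check $(x_+-x_-)\cdot v_\pm\ge0$.

Start from the flight of the root, and double to the left or right by fair coin tosses until the current block $W$ is not good. Return $W$ as the window, and draw $l'$ uniformly on the union $W_+$ of its good halves. If $W$ has $2^k$ flights, at most $2^k-1$ checks are made. This is fewer than the number of events.

**Proposition 3.** *Both rules are symmetric.*

*Proof.* For the growing rule, both ends are event times for only countably many $\alpha$, so we may ignore that case. Call $\gamma$ *left-stopped* if it has an event at $0$ and none at $T$, and its events are invalid but become valid once the first is removed. This property does not involve $l$.

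The rule stops on the left at $[a,b]$ exactly when $\gamma$ is left-stopped and $\alpha=-a/(b-a)$. For a fixed event time $a$, we have $|d\alpha/db|=l/T^2$. Hence $\nu_\gamma=2ll'/T^4$ on left-stopped paths. Likewise $\nu_\gamma=2(T-l)(T-l')/T^4$ on right-stopped paths, and $\nu_\gamma=0$ on all others.

For the doubling rule, let $W$ be a block of $2^k$ flights that contains the root and is not good. Exactly one sequence of $k$ tosses leads to $W$. The rule follows that sequence to its end if and only if the half containing the root is good. Hence $\nu_\gamma=2^{-k}1_{W_+}(l)1_{W_+}(l')/|W_+|$ for such blocks, and $\nu_\gamma=0$ otherwise. ∎

### 4.2 The law of the root

Call a path admissible if all its jumps lie in $\mathcal G$. For such a path, define
$$\Pi(l)=\prod_{i=1}^n\tilde\lambda_l(\tau_i)\prod_{\tau_i<l}\rho(y_i,z_i),\qquad w(l)=\Pi(l)\exp\int_0^T(\lambda_l-\tilde\lambda_l)\,dt .$$

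**Proposition 4 (Change of root).** *There is a measure $R$ on admissible paths with the following property. If the clipped process starts from $z\sim\mu$ and the rule is symmetric, then the law of $(\gamma,l,l')$, restricted to admissible paths, is*
$$R(d\gamma)\,w(l)\,\nu_\gamma(l,l')\,dl\,dl' .$$

*Proof.* Assumption 1 lets us carry $\mu$ from the root to the left end of the path, one flight and one jump at a time. Appendix B gives the full computation. ∎

## 5 Bracketed doubly adaptive samplers

We now assemble the sampler. Given $(\gamma,l,l')$, compute along $\gamma$ the bracket $B_{l'}$ that would have been used from $l'$. Cut $[0,T]$ at $l$, at $l'$, at the events, and at the ends of the steps of both brackets. We call the resulting open intervals *cells*.

For a cell $J=(s,s+|J|)$, let $\Delta_J=\int_J(\lambda_l-\lambda_{l'})$. This number is computable. It equals $\operatorname{sign}(l'-l)\,\Delta(Z_{s+},|J|)$ if $J$ lies between the roots, and zero otherwise. Define, for $0<u<1$,
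$$G_J(u)=\Delta_J-|J|\,(\tilde\lambda_l-\tilde\lambda_{l'})(s+u|J|),\qquad \varepsilon_J(u)=|J|\,(e_l+e_{l'})(s+u|J|),$$
and put
$$q_J=1\wedge\varepsilon_J,\qquad\theta_J=\int_0^1G_J,\qquad\xi_J=\int_0^1\varepsilon_J=\int_J(e_l+e_{l'}).$$
Let $\Lambda_J$ be the supremum of the values of $|G_J|$ that the two brackets allow. Let $c=\log(\Pi(l)/\Pi(l'))$, with $c=+\infty$ if $\gamma$ is not admissible or $\Pi(l')=0$.

Since $\theta_J=\int_J[(\lambda_l-\tilde\lambda_l)-(\lambda_{l'}-\tilde\lambda_{l'})]$, we have
$$|\theta_J|\le\xi_J,\qquad\text{and}\qquad\frac{w(l')}{w(l)}=\exp\Big(-c-\sum_J\theta_J\Big)\ \text{ on admissible paths}. \tag{5}$$
A cell is *explicit* if both brackets have zero width on it. In that case $\theta_J$ is computable.

> **Algorithm 2: Bracketed doubly adaptive sampler**
>
> 1. Refresh the state by a $\mu$-preserving kernel, obtaining $z$.
> 2. Run the clipped process from $z$, and select $(\gamma,l,l')$ by a symmetric rule. If the rule gives up, output $z$.
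> 3. Make a test that passes with probability $1\wedge\exp\big(-c-\sum_{J\text{ explicit}}\theta_J\big)$.
> 4. For every other cell, make an independent cancellation test with $(G_J,q_J,\Lambda_J)$.
> 5. Output $Z_{l'}$ if all tests pass, and $z$ otherwise.

Splitting an acceptance decision into independent factors follows [24].

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

1. *Whether or not the brackets contain the rate, Algorithm 2 almost surely uses finitely many evaluations, and steps 2–5 are reversible with respect to $\mu$. In particular, $\mu$ is invariant.*

2. *If $\lambda_l\in B_l$ and $\lambda_{l'}\in B_{l'}$ along $\gamma$, the proposal is accepted with probability one. If the brackets always contain the rate, Algorithm 2 has exactly the transition kernel of the ideal sampler.*

3. *Suppose that on each cell $J$ the two outward rates and the ends of the two brackets are $L_J$-Lipschitz. Given $(\gamma,l,l')$, the acceptance probability is at least*
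$$\exp\Big(-c_+-\sum_J\big(1+8L_J|J|^2\big)\xi_J\Big),$$
*where only events at which a bracket fails contribute to $c$. The expected number of points at which step 4 evaluates the rates is at most*
$$\sum_J\big(2+\Lambda_J+2\xi_J+16L_J|J|^2\big).$$

*Proof.* For the first claim, note that $\int q_J=0$ forces $\xi_J=0$, and then $\theta_J=0$ by (5). So (2) holds, and every test terminates.

Write $\mathrm{acc}(l,l')$ for the probability that all tests pass, and suppose that $w(l)w(l')>0$. Exchanging $l$ and $l'$ preserves the cells, their explicitness, $q_J$ and $\Lambda_J$. It changes the signs of $c$, $G_J$ and $\theta_J$. Proposition 1, the identity $1\wedge e^{-x}=e^{-x}(1\wedge e^x)$, and (5) now give
$$w(l)\,\mathrm{acc}(l,l')=w(l')\,\mathrm{acc}(l',l).$$
If either weight is zero, both sides vanish. Paths that are not admissible are always rejected. By Proposition 4, when $z\sim\mu$, the law of $(\gamma,l,l')$ on the event of acceptance is therefore symmetric in $l$ and $l'$. So the law of $(Z_l,Z_{l'})$ on that event is symmetric. Off that event the output equals $z$. This proves reversibility.

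For the second claim, consider an event $\tau_i$ at which both brackets contain the rate. It was simulated at the positive rate $\lambda_l(\tau_i)$, so $\lambda(y_i)\lambda^r(z_i)>0$ almost surely by Assumption 1. The jump is admissible, and $\rho(y_i,z_i)\lambda^r(z_i)=\lambda(y_i)$. The event thus contributes the same factor $\lambda(y_i)$ to $\Pi(l)$ and to $\Pi(l')$, and nothing to $c$.

If both brackets contain the rate everywhere, it follows that $c=0$. Also $q_J=0$ and $\theta_J=0$ for every cell, so all tests pass. If the brackets always contain the rate, the clipped process is the exact PDMP.

For the third claim, a clipped rate is the median of three $L_J$-Lipschitz functions, so it is $L_J$-Lipschitz. Hence $G_J$ and $\varepsilon_J$ have Lipschitz constants at most $2L_J|J|^2$ and $4L_J|J|^2$. The acceptance bound follows from Proposition 2, since $|\theta_J|\le\xi_J$ and $\bar q_J\le\xi_J$. For the cost, the inequality $q_J\ge\varepsilon_J/(1\vee\sup\varepsilon_J)$ gives
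$$|\theta_J|/\bar q_J\le1\vee\sup\varepsilon_J\le1+\xi_J+4L_J|J|^2 .$$
Insert this into the first bound of Proposition 2. ∎

**Remark 1 (The earlier theorem).** Take brackets of zero width, the growing rule, and $\mathcal G$ as large as possible. Every cell is then explicit, and the acceptance probability is the Metropolis ratio $1\wedge w(l')/w(l)$. This is Algorithm 3 of [10], and parts 1 and 2 give the two conclusions of its Theorem 3.

**Remark 2.** If step 1 redraws the velocity independently, part 1 shows that the chain of positions is $\pi$-reversible.

## 6 The Bouncy Particle Sampler

In this section $U\in C^1(\mathbb R^d)$, $e^{-U}$ is integrable, and step 1 draws a uniform unit velocity. Section 6.1 constructs adaptive brackets, Section 6.2 bounds the spectral gap, and Section 6.3 proves two limits on what any algorithm can achieve.

### 6.1 Locally adaptive brackets

Fix a finite $h_0>0$ and a cap $h_{\max}\in[h_0,\infty]$. At the start of a step, let $x$ be the position and $v$ the direction of travel, which is minus the velocity in the backward half. Put $f(t)=v\cdot\nabla U(x+tv)$, so that the outward rate is $f_+$.

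Let $h_{\rm prev}$ be the previous step size, or $h_0$ at the root. Starting from $h=\min(2h_{\rm prev},h_{\max})$, halve $h$ until
$$h\,|f(jh/4)-f(0)|\le1\qquad\text{for }j=1,2,3,4. \tag{6}$$
For a time $h$, or until the next event if that comes first, use the *five-point bracket*
$$\big[(f(0)-4/h)_+,\ (f(0)+4/h)_+\big].$$

On a bounded set, all sufficiently small $h$ satisfy (6). Over bounded times, the step sizes are therefore bounded below and the brackets are bounded above. So Assumption 2 holds, and Algorithm 2 is exactly invariant for every $C^1$ potential.

**Theorem 2.** *There are universal constants $c_0,C>0$ for which the following holds, with the convention $0\cdot\infty=0$.*

1. *With five-point brackets, Algorithm 2 never rejects, and equals the ideal sampler, in either of these cases:*

   *(a) $U+\frac M2|x|^2$ is convex for some $M\ge0$ with $Mh_{\max}^2\le3$;*

   *(b) on every line, $f$ is $C^5$ and $|f^{(5)}|\le\sum_{k=1}^4\beta^{5-k}|f^{(k)}|$, for some $\beta\ge0$ with $\beta h_{\max}\le c_0$.*

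2. *Let $U$ be convex with $L$-Lipschitz gradient, and let $h_{\max}=\infty$. Given that the window has $n$ events and duration $T$, the whole iteration uses on average at most*
$$C\big(1+n+\sqrt L\,T+|\log(h_0\sqrt L)|\big)$$
*evaluations of $U$ and $\nabla U$. The algorithm does not use the value of $L$.*

*Proof.* For the first claim, it suffices to show that $|f(t)-f(0)|\le4/h$ on $[0,h]$. In case (a), $f(t)+Mt$ is nondecreasing. Hence
$$f(0)-3/h\le f(0)-Mh\le f(t)\le f(h)+Mh\le f(0)+4/h .$$

In case (b), put $g(u)=h(f(hu)-f(0))$, and use supremum norms on $[0,1]$. Let $p$ be the polynomial of degree at most four that interpolates $g$ at $0,\frac14,\frac12,\frac34,1$. Its values there lie in $[-1,1]$. The Lebesgue constant of five equally spaced nodes is less than $3$, so $\|p\|\le3$. Also $\|p^{(k)}\|\le C_0$ for $k\le4$, with $C_0$ universal.

By Rolle's theorem, $(g-p)^{(k)}$ has a zero for each $k\le4$. Successive integration gives $\|(g-p)^{(k)}\|\le\|g^{(5)}\|$. With $c_0=1/(4C_0+4)$, the differential inequality yields
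$$\|g^{(5)}\|\le\sum_{k=1}^4(\beta h)^{5-k}\big(C_0+\|g^{(5)}\|\big)\le\frac{C_0+\|g^{(5)}\|}{C_0+1}.$$
Thus $\|g^{(5)}\|\le1$ and $\|g\|\le4$, as required.

For the second claim, brackets are built in four sweeps, one for each root and direction. Let $h_1,\dots,h_m$ be the step sizes in one sweep, and put $\ell=|\log_2(h_0\sqrt L)|$. Every $h\le L^{-1/2}$ satisfies (6), so $h_i\ge\min(2^ih_0,\frac12L^{-1/2})$. At most $n+1$ steps are cut short, whence
$$m\le n+1+2\sqrt L\,T+\ell .$$
Step $i$ tries $2+\log_2(h_{i-1}/h_i)$ sizes. The total number of trials is therefore at most $2m+1+\ell$.

Given the path, the discarded thinning candidates form a Poisson process of intensity $\overline b_l-\tilde\lambda_l\le8/h$. There are on average at most $8$ per step.

The number of cells is at most a constant times the total number of steps, and each $\Delta_J$ needs two values of $U$. On a cell, the brackets confine $G_J$ to an interval of length at most $16$ that contains $\theta_J=0$, so $\Lambda_J\le16$. Monotonicity of $f$ and (6) give $V\le2$, and $K\le2L|J|^2$. By Proposition 2, the test costs on average at most $16+8\sqrt L\,|J|$ points. Summing over cells completes the proof. ∎

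**Remark 3 (Examples).** Case (a) covers every convex $C^1$ potential, with no restriction on $h_0$ or $h_{\max}$. That grid envelopes are valid under convexity was noted in [8]. Case (b) with $\beta=0$ covers polynomial potentials of degree at most five, including the Rosenbrock potential.

Case (b) also covers the funnel in any dimension, where $x_1$ is Gaussian and the other coordinates are conditionally independent $\mathcal N(0,e^{\eta x_1})$. Along a line, $f$ is then an affine function plus a quadratic multiple of $e^{-\eta v_1t}$. Hence $\partial_t^2(\partial_t+\eta v_1)^3f=0$, and we may take $\beta=3|\eta|$. The theorem thus covers the Gaussian, funnel and Rosenbrock targets used in the experiments of [10].

### 6.2 Convergence and scaling with dimension

Let $P$ be the position kernel of Algorithm 2 with five-point brackets and the doubling rule. The check and the finite depth $k_{\max}\ge1$ are arbitrary, and there is no time limit. Write
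$$\mathcal E(F)=\langle F,(I-P)F\rangle_\pi,\qquad\operatorname{Gap}(P)=\inf_F\frac{\mathcal E(F)}{\operatorname{Var}_\pi F}.$$
Let $P_{\rm HR}$ be the hit-and-run kernel, which picks a uniform direction and samples exactly from $\pi$ conditioned on the resulting line.

**Theorem 3.** *Let $U$ be convex. For all $h_0$ and $h_{\max}$, the kernel $P$ is positive semidefinite, and:*

1. *$\operatorname{Gap}(P)\ge\operatorname{Gap}(P_{\rm HR})/20$;*
2. *if $U\in C^2$ and $mI\preceq\nabla^2U\preceq\kappa mI$ with $m>0$, then $\operatorname{Gap}(P)\ge1/(20\kappa d)$;*
3. *for the standard Gaussian, $\operatorname{Gap}(P)\le1/d$.*

*Proof.* By Theorem 2, $P$ is the ideal sampler. Its flights are finite because $U\to\infty$ along rays. As in the proof of Theorem 1, $w(l)$ does not depend on $l$. By Propositions 3 and 4, in stationarity $l$ and $l'$ are independent and uniform on $W_+$ given $\gamma$. Writing $Z_t=(X_t,V_t)$, we get
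$$\langle F,PF\rangle_\pi=\mathbb E\big[\mathbb E(F(X_l)\mid\gamma)^2\big]\ge0,\qquad\mathcal E(F)=\mathbb E\operatorname{Var}(F(X_l)\mid\gamma). \tag{7}$$

For the first claim, condition also on the flight that contains $l$. This can only decrease the mean conditional variance, and it leaves $l$ uniform on that flight. So
$$\mathcal E(F)\ge\tfrac12\,\mathbb E\big(F(X_l)-F(X_{l''})\big)^2, \tag{8}$$
where $l''$ is a fresh uniform time in the flight of the root.

Now condition on the direction and the line of this flight. The coordinate $s$ of $X_l$ on the line has a log-concave density $p$. Translate and rescale the coordinate so that $p(0)=\max p=1$. Log-concavity gives $p(t+u)\le p(t)p(u)$ for $t,u\ge0$. Therefore
$$\int_t^\infty p\le p(t)\int_0^\infty p\qquad(t\ge0), \tag{9}$$
and the mirror inequality holds on the left.

Given $s$, the ends $s_-<s<s_+$ of the flight are independent, with
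$$\mathbb P(s_+>t)=\frac{p(t\vee0)}{p(s\vee0)}\quad(t\ge s),\qquad\mathbb P(s_-<t)=\frac{p(t\wedge0)}{p(s\wedge0)}\quad(t\le s).$$
For $t>s$, (9) gives $\mathbb E[s_+-s_-\mid s_+>t]\le1+(t\vee0)-(s\wedge0)$. The coordinates $(s,t)$ of $(X_l,X_{l''})$ are exchangeable. By Jensen's inequality, their density on $\{s<t\}$ satisfies
$$p(s)\,\mathbb E\Big[\frac{1_{s_+>t}}{s_+-s_-}\Big]\ \ge\ j(s,t):=\frac{p(s\wedge0)\,p(t\vee0)}{1+(t\vee0)-(s\wedge0)}. \tag{10}$$
By Lemma 1 in Appendix C, the right side of (8) is at least $\frac1{20}\mathbb E\operatorname{Var}(F\mid\text{line})$. This mean variance is the Dirichlet form of hit-and-run.

For the second claim we need $\operatorname{Gap}(P_{\rm HR})\ge1/(\kappa d)$. This rate is known, in the stronger form of entropy contraction [25]. We include the standard duality argument.

Fix an orthonormal basis, and let $\partial_i^*=-\partial_i+\partial_iU$. For $u\in C_c^\infty$, put $F_i=\partial_i^*\partial_iu$ and $F=\sum_iF_i$. Such functions $F$ are dense among the centred functions of $L^2(\pi)$ [26]. Integration by parts gives
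$$\sum_i\|F_i\|^2=\sum_i\int\big[(\partial_{ii}u)^2+\partial_{ii}U\,(\partial_iu)^2\big]d\pi\le\kappa\int\big[\|\nabla^2u\|_{\rm HS}^2+\nabla u\cdot\nabla^2U\nabla u\big]d\pi=\kappa\|F\|^2 .$$
Let $\mathbb E_i$ be conditional expectation on lines in direction $i$. Since $\mathbb E_iF_i=0$, we have $\|F\|^2=\sum_i\langle F-\mathbb E_iF,F_i\rangle$. Cauchy–Schwarz gives $\|F\|^2\le\kappa\sum_i\|F-\mathbb E_iF\|^2$. Extending by density and averaging over orthonormal bases proves the bound.

For the third claim, take $F=|x|^2$, whose variance is $2d$. On the standard Gaussian, $|x|^2-(x\cdot v)^2$ is unchanged by flights and by reflections. So (7) gives $\mathcal E(F)\le\operatorname{Var}\big((X_l\cdot V_l)^2\big)=2$. ∎

The slow radial motion of BPS behind part 3 is studied in [27]. Part 3 shows that the dimension-free mixing per iteration observed in [10] for one coordinate does not extend to all observables of $P$.

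### 6.3 Limits of sampling without bounds

Algorithm 2 uses values of $U$ as well as its gradient, and it equals the ideal sampler only under a hypothesis. Neither feature can be removed.

**Proposition 5.** *Let $\mathcal U$ consist of the potentials $\frac12|x|^2+\psi(x)$, where $\psi$ and all its derivatives are bounded. Consider a randomised algorithm that, for every $U\in\mathcal U$ and every starting point, returns a point after almost surely finitely many queries. Let $P_U$ be its kernel.*

1. *If it queries only $\nabla U$, and $P_U$ preserves the target for every $U\in\mathcal U$, then on the standard Gaussian it almost surely never moves in stationarity.*
2. *Even if it also queries $U$, the kernel $P_U$ cannot be the ideal BPS sampler with the doubling rule for every $U\in\mathcal U$.*

*Proof.* Run the algorithm on $U_0=\frac12|x|^2$ from $X\sim\pi_0$, the standard Gaussian, and call the output $X'$. Fix a coordinate $i$. For all but countably many $s$, almost surely no query lies on $\{x_i=s\}$. Fix such an $s$. The probability of a query in the slab $\{|x_i-s|\le\epsilon\}$ tends to zero with $\epsilon$. So if the oracle for $U_\epsilon$ agrees with that for $U_0$ outside the slab, then
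$$\pi_0(dx)P_{U_\epsilon}(x,dx')\longrightarrow\pi_0(dx)P_{U_0}(x,dx')\quad\text{in total variation}. \tag{11}$$

For part 1, let $U_\epsilon=U_0+\chi((x_i-s)/\epsilon)$, where $\chi$ rises smoothly from $0$ to $1$ within $[-1,1]$. The corresponding targets have uniformly bounded densities with respect to $\pi_0$, and converge in total variation to $\pi_*\propto e^{-1\{x_i>s\}}\pi_0$. By (11), $P_{U_0}$ preserves $\pi_*$. The restrictions of $\pi_0$ to the two half-spaces are linear combinations of $\pi_0$ and $\pi_*$, so they are preserved too. Thus the move from $X$ to $X'$ almost surely does not cross $\{x_i=s\}$. Using a countable dense set of values of $s$ for each $i$ gives $X'=X$.

For part 2, suppose the contrary. Let $U_\epsilon=U_0+\epsilon^{-1}\chi((x_i-s)/\epsilon)$, where now $\chi\ge0$ is a smooth bump supported in $[-1,1]$ with $\chi(0)=1$. Along each outward flight, the rise of the potential is at most the integrated rate, which is a standard exponential variable. There are at most $2^{k_{\max}}$ flights in each direction. Hence the probability that the ideal sampler crosses $\{x_i=s\}$ tends to zero. By (11) we again get $X'=X$, which contradicts Theorem 3. ∎

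## 7 Discussion

We have shown that a rate bound can be used without being proved. A correct guess gives the ideal sampler, and an incorrect one still gives a chain with exactly the right invariant distribution. The equality required for certain acceptance in [10] is thereby weakened to containment in an interval. One consequence is that convergence results for the ideal sampler pass to the implemented one with no discretisation error.

Several questions remain. When brackets fail on many cells, the factorised test can reject more often than a single Metropolis ratio would, because errors of opposite sign in different cells do not cancel. The constants in the five-point rule were chosen for short proofs, and we have not tuned or tested them numerically. Finally, Theorem 3 uses only the flight through the root. It is sharp in $d$, but long paths may improve the dependence on $\kappa$, and we claim no improvement in total query complexity over samplers that are given the smoothness and convexity constants.

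## References

[1] P. Fearnhead, J. Bierkens, M. Pollock and G. O. Roberts, "Piecewise deterministic Markov processes for continuous-time Monte Carlo," *Statist. Sci.*, 2018.

[2] A. Bouchard-Côté, S. J. Vollmer and A. Doucet, "The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method," *J. Amer. Statist. Assoc.*, 2018.

[3] J. Bierkens, P. Fearnhead and G. O. Roberts, "The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data," *Ann. Statist.*, 2019.

[4] P. A. W. Lewis and G. S. Shedler, "Simulation of nonhomogeneous Poisson processes by thinning," *Naval Res. Logist. Quart.*, 1979.

[5] M. Sutton and P. Fearnhead, "Concave-convex PDMP-based sampling," *J. Comput. Graph. Statist.*, 2023.

[6] J. Lu and Y. Luo, "Windowed thinning and query complexity for the bouncy particle and Zigzag samplers," arXiv:2607.28413, 2026.

[7] A. Corbella, S. E. F. Spencer and G. O. Roberts, "Automatic Zig-Zag sampling in practice," *Stat. Comput.*, 2022.

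[8] C. Andral and K. Kamatani, "Automated techniques for efficient sampling of piecewise-deterministic Markov processes," arXiv:2408.03682, 2024.

[9] A. Arnstad, G. O. Storvik, F. Pagani and L. Rønneberg, "Sparse Bayesian neural networks via sticky piecewise deterministic Markov processes," arXiv:2610.32753, 2026.

[10] A. Chevallier, S. Power and M. Sutton, "Towards practical PDMP sampling: Metropolis adjustments, locally adaptive step-sizes, and NUTS-based time lengths," arXiv:2503.11479, 2025.

[11] M. D. Hoffman and A. Gelman, "The No-U-Turn Sampler: adaptively setting path lengths in Hamiltonian Monte Carlo," *J. Mach. Learn. Res.*, 2014.

[12] A. Chevallier, "Establishing an $\Omega(\sqrt d)$ complexity lower bound for PDMP samplers and how to break it: a sub-$\sqrt d$ algorithm for Gaussian-tailed targets," arXiv:2606.19909, 2026.

[13] L. Tierney, "Markov chains for exploring posterior distributions," *Ann. Statist.*, 1994.

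[14] W. R. Gilks, N. G. Best and K. K. C. Tan, "Adaptive rejection Metropolis sampling within Gibbs sampling," *Appl. Statist.*, 1995.

[15] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, 1994.

[16] F. B. Gonçalves, K. Łatuszyński and G. O. Roberts, "Barker's algorithm for Bayesian inference with intractable likelihoods," *Braz. J. Probab. Stat.*, 2017.

[17] D. Vats, F. B. Gonçalves, K. Łatuszyński and G. O. Roberts, "Efficient Bernoulli factory Markov chain Monte Carlo for intractable posteriors," *Biometrika*, 2022.

[18] K. H. Lam, T. Farghly, C. Williams, J. Yang, Y. W. Teh and A. Doucet, "Metropolis-adjusted diffusion models," arXiv:2605.09654, 2026.

[19] A. Löpker and Z. Palmowski, "On time reversal of piecewise deterministic Markov processes," *Electron. J. Probab.*, 2013.

[20] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, 2005.

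[21] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos and G. O. Roberts, "Simulating events of unknown probabilities via reverse time martingales," *Random Structures Algorithms*, 2011.

[22] A. Beskos, O. Papaspiliopoulos and G. O. Roberts, "Retrospective exact simulation of diffusion sample paths with applications," *Bernoulli*, 2006.

[23] S. Haber, "A modified Monte-Carlo quadrature," *Math. Comp.*, 1966.

[24] M. Michel, S. C. Kapfer and W. Krauth, "Generalized event-chain Monte Carlo: constructing rejection-free global-balance algorithms from infinitesimal steps," *J. Chem. Phys.*, 2014.

[25] F. Ascolani, H. Lavenant and G. Zanella, "Entropy contraction of the Gibbs sampler under log-concavity," arXiv:2410.00858, 2024.

[26] D. Cordero-Erausquin, M. Fradelizi and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, 2004.

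[27] J. Bierkens, K. Kamatani and G. O. Roberts, "High-dimensional scaling limits of piecewise deterministic sampling algorithms," *Ann. Appl. Probab.*, 2022.

## Appendix A. Proof of Proposition 2

We keep the notation of the proof of Proposition 1. Let $o_I\le K|I|$ be the oscillation of $G$ on $I$. Then $\operatorname{Var}G(Y_I)\le o_I^2/4$ and $\sum_Io_I\le V$, so
$$\sigma_n^2\le\frac14\sum_I|I|^2o_I^2\le\frac{KV}{4}\max_I|I|^3\le\frac{2KV}{n^3}. \tag{12}$$
One run draws $1+\sum_{n\ge1}\mathbb P(\mathcal R_n)$ points on average. By (4), the mean number drawn by the test is at most
$$\Lambda+\sqrt{2KV}\sum_{n\ge1}n^{-3/2}+|\theta|\sum_{n\ge1}e^{-n\bar q/2}\le\Lambda+4\sqrt{KV}+2|\theta|/\bar q .$$
The last term is absent when $\bar q=0$.

For the second bound, (3) gives
$$\Lambda\,\mathbb P(S=1)=\mathbb E[(D_1)_+q(Y_1)]+\sum_{n\ge1}\mathbb E[(D_n)_+H_nq(Y_{n+1})].$$
The weights $q(Y_1),H_1q(Y_2),H_2q(Y_3),\dots$ sum to at most one, and $|D_1-\theta|\le K/2$. Therefore
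$$\Lambda\,\mathbb P(S=1)\le\theta_++\tfrac12K\bar q+\sum_{n\ge1}\mathbb E\big[|D_n-\theta|\,q(Y_{n+1})\big].$$

Let $2^k\le n<2^{k+1}$. The interval $I_n$ that is halved next has length $2^{-k}$, and $Y_{n+1}$ is uniform on it. The term of $D_n-\theta$ that belongs to $I_n$ has absolute value at most $K4^{-k}/2$. The sum of the other terms is centred and independent of $Y_{n+1}$. As in (12), its standard deviation is at most $K2^{-3k/2}/2$. Hence
$$\mathbb E\big[|D_n-\theta|\,q(Y_{n+1})\big]\le K2^{-k/2}\int_{I_n}q .$$
For fixed $k$, the intervals $I_n$ partition $[0,1)$. Since $\frac12+\sum_{k\ge0}2^{-k/2}<4$, we obtain $\Lambda\,\mathbb P(S=1)\le\theta_++4K\bar q$. ∎

## Appendix B. Proof of Proposition 4

Encode a path with $n$ events as $(z_0,t_0,\dots,z_n,t_n)$. Flight $i$ starts at $z_i$ and lasts a time $t_i$, so that $y_i=\phi_{t_{i-1}}z_{i-1}$. An event at an end of the window corresponds to $t_0=0$ or $t_n=0$.

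Let $\vartheta_i$ be Lebesgue measure on $(0,\infty)$, with a unit mass added at $0$ when $i\in\{0,n\}$. On paths with $n$ events, define
$$R_0=\mu(dz_0)\,\vartheta_0(dt_0)\prod_{i=1}^n1_{\mathcal G}(y_i,z_i)\,Q(y_i,dz_i)\,\vartheta_i(dt_i),\qquad R=e^{-\int_0^T\lambda(Z_t)\,dt}R_0 .$$
By Definition 1, it is enough to prove that
$$\mathbb E\iint_{a<0<b}\Phi(\gamma,-a)\,N(da)N(db)=\int R(d\gamma)\int_0^T\Phi(\gamma,l)\,w(l)\,dl \tag{13}$$
for every measurable $\Phi\ge0$ that vanishes off admissible paths.

Split the left side according to $n$ and the index $j$ of the flight that contains the root. Let $u$ and $u'$ be the times from the root to the left and right ends of this flight within the window. Thus $z_j=\phi_{-u}z$ and $t_j=u+u'$.

Apply the likelihood formula for a marked point process to each of the two independent halves. The $(n,j)$ term becomes the integral of
$$\Phi(\gamma,l)\,e^{-\int_0^T\tilde\lambda_l}\prod_{i=1}^n\tilde\lambda_l(\tau_i)$$
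against the measure
$$\mu(dz)\,du\,du'\ \prod_{i\le j}Q^r(z_i,dy_i)\,\vartheta_{i-1}(dt_{i-1})\ \prod_{i>j}Q(y_i,dz_i)\,\vartheta_i(dt_i). \tag{14}$$
The first product is composed from $i=j$ down to $i=1$, with $z_{i-1}=\phi_{-t_{i-1}}y_i$. The Lebesgue part of $N$ gives Lebesgue measure on the outermost duration on each side. The counting part stops the path at an event, and gives the atoms of $\vartheta_0$ and $\vartheta_n$.

All integrands are nonnegative, so Tonelli's theorem permits the following substitutions.

- For fixed $u$, Assumption 1 replaces $\mu(dz)$ by $e^{-\Delta(z_j,u)}\mu(dz_j)$.
- On $\mathcal G$, equation (1) replaces $\mu(dz_j)Q^r(z_j,dy_j)$ by $\rho(y_j,z_j)\mu(dy_j)Q(y_j,dz_j)$.
- For fixed $t_{j-1}$, Assumption 1 replaces $\mu(dy_j)$ by $e^{-\Delta(z_{j-1},t_{j-1})}\mu(dz_{j-1})$.

Repeat the last two substitutions until $z_0$ is reached, omitting them if $j=0$. The change of variables $(u,u')\mapsto(t_j,l)$ has unit Jacobian. On admissible paths, (14) has therefore become
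$$R_0(d\gamma)\,dl\ \exp\Big(-\int_0^l(\lambda-\lambda^r)(Z_t)\,dt\Big)\prod_{\tau_i<l}\rho(y_i,z_i),$$
with $l$ restricted to flight $j$. Finally,
$$\int_0^l(\lambda-\lambda^r)(Z_t)\,dt=\int_0^T\lambda(Z_t)\,dt-\int_0^T\lambda_l(t)\,dt .$$
Summing over $j$ and $n$ gives (13). ∎

## Appendix C. A one-dimensional inequality

**Lemma 1.** *Let $p$ be a positive log-concave density on $\mathbb R$ with $p(0)=\max p=1$, and let $j$ be as in (10). For every $F\in L^2(p)$,*
$$\operatorname{Var}_pF\le20\iint_{s<t}\big(F(s)-F(t)\big)^2j(s,t)\,ds\,dt .$$

*Proof.* Let $\mathcal I_0$, $\mathcal I_+$ and $\mathcal I_-$ be the parts of the double integral over the disjoint regions
$$\{-4\le s<t\le4\},\qquad\{0<s<t,\ t>4\},\qquad\{s<t<0,\ s<-4\}.$$
Subtract a constant from $F$ so that $\int_{-4}^4Fp=0$.

By (9), $\int_t^\infty p\le p(t)$ for $t\ge0$. This differential inequality gives $\int_4^\infty p\le e^{-4}\int_0^\infty p$, and the same holds on the left. So $[-4,4]$ has mass at least $1-e^{-4}$. On the first region $j(s,t)\ge p(s)p(t)/9$, and therefore
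$$\int_{-4}^4F^2p\le\frac{9}{1-e^{-4}}\,\mathcal I_0\le10\,\mathcal I_0 .$$

On the second region $j(s,t)=p(t)/(1+t)\ge\frac45\,p(t)/t$. Average the inequality $F(t)^2\le2(F(t)-F(s))^2+2F(s)^2$ over $s\in(0,t)$, and integrate against $p(t)\,dt$ over $t>4$. This gives
$$\int_4^\infty F^2p\le\frac52\,\mathcal I_++2\int_0^\infty F(s)^2\int_{s\vee4}^\infty\frac{p(t)}t\,dt\,ds\le\frac52\,\mathcal I_++\frac12\int_0^\infty F^2p .$$
The left tail is treated in the same way. Adding the three bounds gives
$$\int F^2p\le10(\mathcal I_0+\mathcal I_++\mathcal I_-)+\frac12\int F^2p .$$
Since $\operatorname{Var}_pF\le\int F^2p<\infty$, the lemma follows. ∎
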